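\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}[2]{\mathsf{KL}\left(#1\Vert #2\right)}
\newcommand{\FI}[2]{\mathsf{FI}\left(#1\Vert #2\right)}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Last-Iterate Stationarity of Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a density $\pi\propto e^{-V}$ on $\R^d$ when all that is known is that $\nabla V$ is $L$-Lipschitz. Langevin Monte Carlo (LMC) may then take exponentially long to mix, but it reaches Fisher divergence $\epsilon$ in $\mathcal O(L^2dK/\epsilon^2)$ steps, where $K$ is the initial $\mathsf{KL}$ divergence. This guarantee is for a \emph{randomly chosen} iterate. We determine what happens at the \emph{last} iterate. If $K$ bounds only the initial $\mathsf{KL}$ divergence, then averaging is necessary: no step size and no number of steps guarantee Fisher divergence below $L$. If $K$ bounds the initial R\'enyi divergence, as it does for the usual Gaussian initialization, then the last iterate converges in polynomial time. For polynomially small $\epsilon$, its worst-case complexity with a constant step size is $\Theta(L^2dK^{3/2}/\epsilon^2)$. We also obtain the sharp rate $K^{3/2}/T$ for the Langevin diffusion, and last-iterate bounds for the proximal sampler and for all reversible Markov chains. The proofs view the sampler's own marginals as an annealing path of small action.
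\end{abstract}

\section{Introduction}

Langevin Monte Carlo is a basic tool for sampling from a density $\pi\propto e^{-V}$ given access to $\nabla V$. It mixes rapidly when $\pi$ satisfies an isoperimetric inequality \citep{VW,CELSZ}. Many targets of interest, including posteriors under learned priors, have well-separated modes and satisfy no such inequality with a useful constant.

For these targets, \citet{BCESZ} proposed to ask for a law with small Fisher divergence ($\mathsf{FI}$) to $\pi$, the analog of an approximate stationary point in optimization. Suppose $\nabla V$ is $L$-Lipschitz and the initial $\mathsf{KL}$ divergence is at most $K$. They showed that $N$ steps of size $h<1/(6L)$ give
\begin{equation}\label{eq:avg}\tag{Averaged LMC}
\FI{\bar\mu}{\pi}\le \frac{2K}{Nh}+8L^2dh ,
\end{equation}
where $\bar\mu$ is the law of the interpolated algorithm at a uniformly random time. Faster algorithms followed \citep{CW,CCRZ}, as did a theory for general reversible chains \citep{LMRRW}. All of these results concern a random time, because all of them bound a \emph{sum} of Fisher divergences by the total drop in $\mathsf{KL}$.

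A sum says little about any one of its terms. Random stopping is cheap to implement, but it leaves open whether the process itself settles down, and samplers are usually run for a fixed budget and read at the end. \citet{BCESZ} ask whether averaging is necessary for targets with a Poincar\'e inequality. In the general smooth setting of \eqref{eq:avg}, we know of no earlier rate for the last iterate, and of no proof that a rate is impossible. Is the last iterate of LMC approximately stationary, and if so, after how many steps?

\textbf{Contributions.} Our answer to this question has a parallel in the work of \citet{PRSS} on posterior sampling. They aim for two guarantees at a single iterate of an annealed sampler. One is global, in $\mathsf{KL}$ against a nearby point of the annealing path, and comes from the \emph{action} of that path. The other is local, in $\mathsf{FI}$ against the true target, and comes from telescoping. We connect these two arguments. The telescoped $\mathsf{FI}$ bound is exactly a bound on the action of the sampler's own path. The resulting global guarantee says that nearby iterates have nearly the same law, and this gives the local guarantee at a prescribed time. Our results are as follows.
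\begin{enumerate}
\item[a.] If the initial R\'enyi divergence is at most $K$, the last iterate of LMC has $\mathsf{FI}\le\epsilon$ after $\tilde{\mathcal O}(L^2dK^2/\epsilon^2)$ steps, for every $\epsilon\le L$. For polynomially small $\epsilon$, $\mathcal O(L^2dK^{3/2}/\epsilon^2)$ steps suffice (Theorem~\ref{thm:lmc}).
\item[b.] The second bound is optimal in all four parameters among constant step sizes (Theorem~\ref{thm:lower}). In the worst case the last iterate is therefore slower than the averaged one, by a factor of order at least $\sqrt K$.
\item[c.] If only the initial $\mathsf{KL}$ divergence is bounded, the last iterate has no rate (Theorem~\ref{thm:klonly}).
\end{enumerate}
The argument for the first bound in (a) also applies to every reversible Markov chain, and in particular to the proximal sampler (Corollary~\ref{cor:rev}).

\textbf{Notation:} We normalize $V$ so that $\pi=e^{-V}$, and we identify laws with their densities. For a law $\nu$ with $f=d\nu/d\pi$, let
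\[
\Ent(\nu)=\KL{\nu}{\pi},\qquad \Ren(\nu)=\log\int f^2\,d\pi,\qquad \FI{\nu}{\pi}=4\int|\nabla\sqrt f|^2\,d\pi=\E_\nu|\nabla\log f|^2 .
\]
Here $\Ren$ is the R\'enyi divergence of order two, and $\Ent\le\Ren$. We write $\nu(\phi)=\int\phi\,d\nu$ and $\Vert\zeta\Vert_1=\sup_{|\phi|\le1}\zeta(\phi)$. The Hellinger distance is given by $\Hel(\alpha,\beta)^2=\int(\sqrt\alpha-\sqrt\beta)^2$, and $\Hel(\alpha,\beta)^2\le\KL{\alpha}{\beta}$. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{Related Works}

\textbf{Fisher divergence guarantees:} \citet{CGLL} prove query lower bounds for this criterion. \citet{CW} reach $\mathsf{FI}\le\epsilon$ in $\mathcal O(LK/\epsilon)$ steps of the proximal sampler, and \citet{CCRZ} lower the cost of each step. \citet{STSH} treat stochastic gradients. Each of these algorithms outputs a random iterate. \citet{Wib} controls the last iterate of the proximal sampler when $\pi$ is strongly log-concave. For non-convex potentials, \citet{KHK} point to the lack of last-iterate guarantees and prove asymptotic convergence in Wasserstein distance under further assumptions.

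\textbf{Annealing and action:} \citet{GTC} bound the error of annealed Langevin by the action of its path. \citet{PRSS} pair this method with an $\mathsf{FI}$ analysis, which selects some iterate in a window near the end of the run. Our strategy resembles theirs, but uses none of their estimates.

\textbf{Speed limits:} In stochastic thermodynamics, the total entropy production is known to limit how fast a law can move at the final time \citep{LGU,NH}. Lemma~\ref{lem:slow} is an integrated form of this fact, and we do not claim it as new. \citet{LGU} also give a relation for discrete-time chains. Our Lemma~\ref{lem:speed} is in the same spirit, and is designed for kernels that, like LMC, never stay in place.

\textbf{Discretization:} We use the interpolation method of \citet{VW} in the R\'enyi form of \citet{CELSZ}, and the auxiliary process technique of \citet{AC}. \citet{PW} observed that the local errors of LMC largely cancel, even when $\nabla V$ is only Lipschitz. We derive the form of this cancellation that we need from the forward--backward martingale decomposition of \citet{LZ}.

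\section{Background}

\textbf{Langevin Dynamics:} Throughout, $\rho_t$ is the law at time $t$ of
\begin{equation}\label{eq:ld}\tag{Langevin}
dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0\sim\mu_0 .
\end{equation}
This process is reversible for $\pi$, with generator $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$ \citep{BGL}. Its marginals satisfy $\partial_t\rho_t=-\nabla\cdot(\rho_tv_t)$ with $v_t=-\nabla\log(\rho_t/\pi)$, and
\begin{equation}\label{eq:diss}\tag{Dissipation}
-\partial_t\Ent(\rho_t)=\FI{\rho_t}{\pi}=\Vert v_t\Vert_{L^2(\rho_t)}^2 .
\end{equation}

\textbf{Discretization:} Throughout, $\mu_k$ is the law of the $k$th iterate of
\begin{equation}\label{eq:lmc}\tag{LMC}
X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,\xi_k,\qquad X_0\sim\mu_0,
\end{equation}
where the $\xi_k$ are independent standard Gaussians. We write $P$ for the transition kernel, so $\mu_k=\mu_0P^k$.

\textbf{Action:} The action of a path of laws with velocity field $v_t$ is the time integral of the mean square of $v_t$. By Girsanov's theorem, adding $\theta v_t$ to the drift of a diffusion costs about $\theta^2$ times the action in $\mathsf{KL}$. This is why slow annealing tracks a path of small action.

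\subsection{Late Transitions}\label{sec:late}

The analogy with optimization suggests that averaging cannot be avoided. Gradient descent started very close to a saddle waits there and then leaves, and the starting point can be tuned so that it leaves exactly at step $N$. Its last gradient is then large, however large $N$ is. This example relies on precise timing, which the noise in \eqref{eq:lmc} disturbs. What we need to know is how well a potential can time a transition in the presence of this noise.

\section{Langevin as an Annealing of Its Own Path}\label{sec:idea}

By \eqref{eq:diss}, the path $t\mapsto\rho_t$ has action at most $K$, whatever the target. We use this in two steps.
\begin{itemize}
\item \textbf{Global step:} The faster path $t\mapsto\rho_{(1+\theta)t}$ is produced by adding $\theta v_{(1+\theta)t}$ to the drift of \eqref{eq:ld}. So the unmodified diffusion tracks it to within $\theta^2K$ in $\mathsf{KL}$. A transition near time $T$ must thus be spread over a window of length at least about $T/\sqrt K$.
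\item \textbf{Local step:} Under a R\'enyi bound, $\log(\rho_t/\pi)$ has size $\mathcal O(K)$, so $\Ent$ is $\mathcal O(K)$-Lipschitz in Hellinger distance. Hence $\Ent$ falls at rate at most about $K\cdot\sqrt K/T$. This rate is the Fisher divergence.
\end{itemize}

\textbf{A note on discrete time:} A chain cannot be sped up by a factor $1+\theta$, and $P$ is not reversible. In place of the squared velocity we use the entropy production of one step. For a law $\nu$, set
\begin{equation}\label{eq:sigma}
J(dx,dy)=\nu(dx)P(x,dy),\qquad J^*(dx,dy)=(\nu P)(dy)P(y,dx),\qquad \sigma(\nu)=\KL{J}{J^*}.
\end{equation}
The two joint laws have the same $y$-marginal, and their $x$-marginals are $\nu$ and $\nu P^2$. Accordingly, the discrete action $\sum_k\sigma(\mu_k)$ will control differences between iterates that are two steps apart.

\textbf{The cost of discretization:} The discrete action is $\mathcal O(K+L^2dh^2N)$. The second term is too large to give the sharp rate directly. We therefore apply the speed limit twice, which shows that the decrements of $\Ent(\mu_k)$ cannot increase quickly. The last decrement is then bounded by an average over a window, and this average can be compared with the diffusion.

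\section{Results}

We state the results here with sketches. Complete proofs are in the appendices.

\begin{assumption}\label{ass}
\textup{(i)} $V$ is continuously differentiable and $\nabla V$ is $L$-Lipschitz. \textup{(ii)} $\Ren(\mu_0)\le K$, where $K\ge1$.
\end{assumption}

\begin{remark}
The standard estimate of the initial $\mathsf{KL}$ divergence takes $\mu_0=\mathcal N(x_*,L^{-1}I)$ with $\nabla V(x_*)=0$ \citep{VW}. By smoothness, $\mu_0/\pi$ is then maximized at $x_*$, and the estimate is the logarithm of this maximum. The same number bounds $\Ren(\mu_0)$.
\end{remark}

\textbf{Continuous time:} The global step is the following lemma.

\begin{lemma}\label{lem:slow}
Under Assumption~\ref{ass}, $\KL{\rho_t}{\rho_s}\le\frac{(t-s)^2}{4st}K$ for all $0<s<t$.
\end{lemma}

\begin{theorem}\label{thm:diff}
Under Assumption~\ref{ass}, for all $0<s<t$,
\[
\Ent(\rho_s)-\Ent(\rho_t)\le4K^{3/2}\,\frac{t-s}{s}\qquad\text{and}\qquad \FI{\rho_s}{\pi}\le\frac{4K^{3/2}}{s}.
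\]
\end{theorem}
\begin{proof}[Proof Sketch]
Combine Lemma~\ref{lem:slow} with the Hellinger continuity of $\Ent$ (Lemma~\ref{lem:cont}), and let $t\downarrow s$.
\end{proof}

\textbf{Discrete time:} Our main result is the last-iterate counterpart of \eqref{eq:avg}.

\begin{theorem}\label{thm:lmc}
Suppose Assumption~\ref{ass} holds and $Lh\le1/16$. Let $\Lambda=K+L^2dh^2N+\log N$, and suppose $N\ge16\Lambda^2$. Then
\begin{equation}\label{eq:main1}
\FI{\mu_N}{\pi}\le\frac{C\Lambda^{3/2}}{Nh}.
\end{equation}
If in addition $Lh(d+K)\Lambda^7\le1$, then
\begin{equation}\label{eq:main2}
\FI{\mu_N}{\pi}\le C\left(\frac{K^{3/2}}{Nh}+L^2dh\right).
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
Up to an error $L^2dh^2$, Lemma~\ref{lem:ep} bounds $h\,\FI{\mu_N}{\pi}$ by $\sigma(\mu_{N-1})$, and bounds $\sigma(\mu_k)$ by $\Ent(\mu_k)-\Ent(\mu_{k+2})$. So the discrete action is $\mathcal O(\Lambda)$. Lemma~\ref{lem:speed} then gives $\Vert\mu_{N+1}-\mu_{N-1}\Vert_1\le C\sqrt\Lambda/N$, and testing against a clipped log-density gives \eqref{eq:main1}. For \eqref{eq:main2}, we average over a window of about $N/\Lambda^2$ steps (Lemma~\ref{lem:dec}) and pass to the diffusion (Lemma~\ref{lem:track}).
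\end{proof}

\textbf{Lower bounds:} Both terms of \eqref{eq:main2} are needed, and the R\'enyi divergence cannot be replaced by $\mathsf{KL}$.

\begin{theorem}\label{thm:lower}
For all $d,N\ge1$, $L,h>0$ and $K\ge30$, there are $V,\mu_0$ satisfying Assumption~\ref{ass} with
\[
\FI{\mu_N}{\pi}\ge c\left(\min\left\{L,\frac{K^{3/2}}{Nh}\right\}+L^2dh\right).
\]
Likewise, for each $T>0$ there is such an instance with $\FI{\rho_T}{\pi}\ge c\min\{L,K^{3/2}/T\}$.
\end{theorem}

\begin{theorem}\label{thm:klonly}
For all $d,N\ge1$ and $L,h>0$, there are $V$ satisfying Assumption~\ref{ass}\textup{(i)} and $\mu_0$ such that $\KL{\mu_0}{\pi}\le72$ and $\FI{\mu_N}{\pi}\ge L$.
\end{theorem}

Let $N_*(\epsilon)$ be the least $N$ for which some $h>0$ gives $\FI{\mu_N}{\pi}\le\epsilon$ on every $d$-dimensional instance of Assumption~\ref{ass}.

\begin{corollary}[Last-iterate complexity]\label{cor:main}
For all $\epsilon\le L$ we have $N_*(\epsilon)=\tilde{\mathcal O}(L^2dK^2/\epsilon^2)$. If $K\ge30$ and $\epsilon\le cL(K+\log d)^{-12}$, then
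\[
N_*(\epsilon)=\Theta\!\left(\frac{L^2dK^{3/2}}{\epsilon^2}\right).
\]
\end{corollary}

\begin{corollary}[Reversible chains]\label{cor:rev}
Let $Q$ be a Markov kernel on any state space, reversible for a law $\pi$. Let $\Ren(\mu_0)\le K$ with $K\ge1$, and let $N\ge16(K+\log N)^2$. Then
\[
\Ent(\mu_0Q^{N-1})-\Ent(\mu_0Q^N)\le C(K+\log N)^{3/2}/N .
\]
If $Q$ is the ideal proximal sampler with step size $1/(2L)$ for a potential with $-LI\preceq\nabla^2V\preceq LI$, then $\FI{\mu_0Q^N}{\pi}\le CL(K+\log N)^{3/2}/N$.
\end{corollary}

\subsection{Ramps and Cliffs: the Meaning of Corollary~\ref{cor:main}}

A one-dimensional example explains the exponent $3/2$. Let the particle slide down a ramp of slope $\sqrt{K/T}$. By time $T$ it has lost energy $K$ and travelled a distance $\sqrt{KT}$, with fluctuations of size $\sqrt T$. It therefore reaches the end of the ramp at time $T\pm T/\sqrt K$, which is as precise as Lemma~\ref{lem:slow} allows. Now put a cliff of height $K$ there. The particle loses energy $K$ within a window of length $T/\sqrt K$, so the Fisher divergence is $K^{3/2}/T$ during that window. A random time rarely lands in the window, but a fixed time can.

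A $\mathsf{KL}$ bound allows more. A fraction $1/M$ of the mass may then start at energy $M$, for arbitrarily large $M$. This fraction feels almost no noise and reproduces the saddle example of Section~\ref{sec:late}. That is the instance behind Theorem~\ref{thm:klonly}.

\section{Conclusion}

Whether LMC needs averaging to become stationary depends on how the initialization is measured. Under a $\mathsf{KL}$ bound it does. Under a R\'enyi bound it does not, and the effect of reading the last iterate is to replace $K$ by $K^{3/2}$.

Our upper and lower bounds match for polynomially small $\epsilon$, and we have not optimized this threshold. For larger $\epsilon\le cL$ they differ by a factor of $\sqrt K$ and logarithms. The best last-iterate complexity with varying step sizes also remains open.

\appendix

\section{Preliminaries}

\subsection{Notation and Overview}

\textbf{Notation.} We write $g=\nabla V$. The change of variables $x\mapsto\sqrt L\,x$ replaces $(L,h,T)$ by $(1,Lh,LT)$, preserves $\Ent$ and $\Ren$, and divides $\mathsf{FI}$ by $L$. \emph{We therefore take $L=1$ in all proofs.}

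We use the Donsker--Varadhan inequality $\alpha(\phi)\le\KL{\alpha}{\beta}+\log\beta(e^\phi)$, and the lower semicontinuity of $\mathsf{KL}$ and $\FI{\cdot}{\pi}$ under convergence in $\Vert\cdot\Vert_1$. We also use the Maurey--Pisier inequality \citep{Pis}, with its constant rounded up. For a standard Gaussian $\xi$ and an integrable, locally Lipschitz $F$, it states that
\begin{equation}\label{eq:mp}
\E\exp\big(F(\xi)-\E F(\xi)\big)\le\E\exp\big(\tfrac54|\nabla F(\xi)|^2\big).
\end{equation}

\textbf{Overview.} Appendix~\ref{app:upper} proves the upper bounds. It uses three estimates for LMC, which are proved independently in Appendix~\ref{app:bounds}. Appendix~\ref{app:lower} proves the lower bounds and Corollary~\ref{cor:main}.

\subsection{Auxiliary Results}

The next two lemmas are essentially known; see \citet{CELSZ} and \citet{Neg}. The third is a variant of Lemma~3 of \citet{CW}.

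\begin{lemma}\label{lem:stein}
If $\FI{\nu}{\pi}<\infty$, then
\[
\nu(|g|^2)\le\FI{\nu}{\pi}+2\nu(\Delta V)\le\FI{\nu}{\pi}+2d .
\]
Moreover, every bounded Lipschitz vector field $w$ satisfies $\big(\nu(\langle w,g\rangle-\nabla\cdot w)\big)^2\le\FI{\nu}{\pi}\,\nu(|w|^2)$.
\end{lemma}
\begin{proof}
For compactly supported Lipschitz $w$, integration by parts gives $\nu(\langle w,g\rangle-\nabla\cdot w)=\nu(\langle w,\nabla\log(\nu/\pi)\rangle)$. Cauchy--Schwarz gives the second claim for such $w$.

Let $\chi_n=\chi(\cdot/n)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin. Take $w=\chi_ng$ and use $2ab\le a^2+b^2$ and $\chi_n^2\le\chi_n$. This gives
\[
\nu(\chi_n|g|^2)\le\FI{\nu}{\pi}+2\nu(\chi_n\Delta V)+2\nu(\langle g,\nabla\chi_n\rangle).
\]
Since $g$ grows at most linearly, $\langle g,\nabla\chi_n\rangle$ is uniformly bounded and tends to $0$ pointwise. The first claim follows as $n\to\infty$. In particular $g\in L^2(\nu)$, so the same cutoffs extend the second claim to bounded $w$.
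\end{proof}

\begin{lemma}\label{lem:subg}
Suppose $\E_\beta e^{\langle\theta,U\rangle}\le e^{|\theta|^2/2}$ for all $\theta\in\R^d$. Then $\E_\alpha|U|^2\le4\KL{\alpha}{\beta}+2d$ for every $\alpha$. In particular, $\nu(|g|^2)\le4\Ent(\nu)+2d$.
\end{lemma}
\begin{proof}
Averaging over $\theta\sim\mathcal N(0,I/2)$ gives $\E_\beta e^{|U|^2/4}\le2^{d/2}$. Now apply Donsker--Varadhan. For the last claim, smoothness gives $1=\int e^{-V(x-\theta)}dx\ge e^{-|\theta|^2/2}\,\pi(e^{\langle\theta,g\rangle})$.
\end{proof}

\begin{lemma}\label{lem:cont}
If $R\ge1$ and $\Ren(\alpha),\Ren(\beta)\le R$, then $|\Ent(\alpha)-\Ent(\beta)|\le8R\,\Hel(\alpha,\beta)$.
\end{lemma}
\begin{proof}
Let $a,b$ be the densities relative to $\pi$, and let $\Psi(z)=z^2\log z^2-z^2$. Then $\Ent(\alpha)-\Ent(\beta)=\pi(\Psi(\sqrt a)-\Psi(\sqrt b))$. Since $\Psi'(z)=2z\log z^2$, for $z$ between $\sqrt a$ and $\sqrt b$ we have
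\[
\Psi'(z)^2\le4(1+a\log_+^2a+b\log_+^2b).
\]
Markov's inequality gives $\alpha(\log a>R+u)\le e^{-u}$, so $\alpha(\log_+^2a)\le(R+\sqrt2)^2$. The same holds for $\beta$. By Cauchy--Schwarz, the difference is at most $2\big(1+2(R+\sqrt2)^2\big)^{1/2}\Hel(\alpha,\beta)\le8R\,\Hel(\alpha,\beta)$.
\end{proof}

\section{Proofs for the Last Iterate}\label{app:upper}

\subsection{The Diffusion}

Let $f_t=d\rho_t/d\pi$. By reversibility, $f_t=e^{t\mathcal L}f_0$. The semigroup is a strongly continuous, self-adjoint contraction on $L^2(\pi)$, so $\Ren(\rho_t)\le K$.

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
First suppose that $f_0$ lies between two positive constants. Then so does $f_u$. For $u>0$, $f_u$ is in the domain of $\mathcal L$ and is differentiable in $u$ as an element of $L^2(\pi)$. This justifies \eqref{eq:diss} and the following computation.

Put $\lambda=t/s$, $a=f_{\lambda u}$, $b=f_u$ and $q=\nabla\log(a/b)$. Then
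\begin{align*}
\frac{d}{du}\KL{\rho_{\lambda u}}{\rho_u}
&=\lambda\int\log\frac ab\,\mathcal La\,d\pi-\int\frac ab\,\mathcal Lb\,d\pi\\
&=-\int\Big((\lambda-1)\langle\nabla\log a,q\rangle+|q|^2\Big)a\,d\pi
\le\frac{(\lambda-1)^2}{4}\FI{\rho_{\lambda u}}{\pi}.
\end{align*}
Integrating over $u\in(0,s)$ and using \eqref{eq:diss} gives $\KL{\rho_t}{\rho_s}\le\frac{(\lambda-1)^2}{4\lambda}\Ent(\mu_0)$, which is the claim.

A general $f_0$ is a limit in $L^2(\pi)$ of such densities. Then $f_u$ converges in $L^2(\pi)$ for each $u$, and $\Ent(\rho_u)$ converges by Lemma~\ref{lem:cont}. The bound passes to the limit by lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
By Lemmas~\ref{lem:cont} and~\ref{lem:slow},
\[
\Ent(\rho_s)-\Ent(\rho_t)\le8K\cdot\frac{(t-s)\sqrt K}{2\sqrt{st}}\le4K^{3/2}\,\frac{t-s}s .
\]
The approximation above and Fatou's lemma give $\int_s^t\FI{\rho_u}{\pi}du\le\Ent(\rho_s)-\Ent(\rho_t)$. Hence $\liminf_{u\downarrow s}\FI{\rho_u}{\pi}\le4K^{3/2}/s$. Lower semicontinuity of $\mathsf{FI}$ finishes the proof.
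\end{proof}

\subsection{A Speed Limit for Markov Chains}

In this subsection, $P$ is any Markov kernel with the following property for some $\delta\ge0$. Whenever $\Ren(\nu)<\infty$,
\begin{equation}\label{eq:hyp}
\Ren(\nu P)\le\Ren(\nu)+6\delta,\qquad \sigma(\nu)\le4\big(\Ent(\nu)-\Ent(\nu P^2)\big)+214\delta .
\end{equation}
By Lemmas~\ref{lem:renyi} and~\ref{lem:ep}, LMC with $h\le1/16$ satisfies \eqref{eq:hyp} with $\delta=dh^2$.

\begin{lemma}\label{lem:speed}
Let $\Ren(\nu)\le R$ with $R\ge1$, let $n\ge2$, and put $S=R+\delta n+\log n$. Then
\[
\Vert\nu P^n(P^2-I)\Vert_1\le\frac{C\sqrt S}{n}\left(1+\frac{S}{\sqrt n}\right).
\]
\end{lemma}
\begin{proof}
Let $\nu_k=\nu P^k$, and let $J_k,J_k^*,\sigma_k$ be the objects in \eqref{eq:sigma} for $\nu_k$. Telescoping \eqref{eq:hyp} gives $\sum_{k<n}\sigma_k\le CS$.

Fix $|\phi|\le1$ and let $D=(\nu_{n+2}-\nu_n)(\phi)$. Put $u_k=P^{n-k}\phi$ for $-1\le k\le n$, and $W_k(x,y)=u_k(x)-u_{k-1}(y)$. The marginals of $J_k$ and $J_k^*$ give
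\begin{equation}\label{eq:same}
\int W_k\,d(J_k^*-J_k)=(\nu_{k+2}-\nu_k)(u_k)=D\qquad\text{for every }0\le k<n .
\end{equation}
Since $u_{k-1}=Pu_k$, we have $v_k^*:=\int W_k^2\,dJ_k^*=\nu_{k+2}(u_k^2)-\nu_{k+1}(u_{k-1}^2)$. Thus $\sum_{k<n}v_k^*\le1$.

\textbf{Step 1. A crude bound.} Take densities with respect to $J_k+J_k^*$. We have
\[
|J_k-J_k^*|\le2\sqrt{J_k^*}\,\big|\sqrt{J_k}-\sqrt{J_k^*}\big|+\big(\sqrt{J_k}-\sqrt{J_k^*}\big)^2 .
\]
Also $|W_k|\le2$ and $\Hel(J_k,J_k^*)^2\le\sigma_k$. So \eqref{eq:same} gives $|D|\le2\sqrt{v_k^*\sigma_k}+2\sigma_k\le v_k^*+3\sigma_k$. Summing over $k$,
\begin{equation}\label{eq:crude}
\Vert\nu P^n(P^2-I)\Vert_1\le CS/n .
\end{equation}
This step is also valid for $n=1$.

\textbf{Step 2. The second moment under $J_k$.} Let $0\le k\le n/2-1$. Write
\[
W_k(x,y)=\big(u_k(x)-u_{k+1}(y)\big)+G_k(y),\qquad G_k=P^{n-k-1}(I-P^2)\phi .
\]
Under $J_k$, the first term has second moment $\nu_{k+1}(u_{k+1}^2)-\nu_k(u_k^2)$, and these moments sum to at most $1$.

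Suppose $\nu_{k+1}(A)\ge n^{-2}$. Then $\Ren(\nu_{k+1}(\cdot\,|A))\le R+6\delta n+4\log n$. Apply \eqref{eq:crude} to this conditional law, with $n-k-1\ge n/2$ steps. The mean of $G_k$ on $A$ is then at most $C_1S/n$ in absolute value, for a universal $C_1$. It follows that each of the sets $\{G_k>C_1S/n\}$ and $\{G_k<-C_1S/n\}$ has mass less than $n^{-2}$. As $|G_k|\le2$, we get $\nu_{k+1}(G_k^2)\le CS^2/n^2$. Therefore $v_k:=\int W_k^2\,dJ_k$ satisfies
\[
\sum_{k\le n/2-1}v_k\le2+CS^2/n .
\]

\textbf{Step 3. Conclusion.} By \eqref{eq:same} and Cauchy--Schwarz, $|D|\le\sqrt{\sigma_k}\,(\sqrt{v_k}+\sqrt{v_k^*})$. Sum over the $\lfloor n/2\rfloor$ indices of Step 2 and apply Cauchy--Schwarz again. This gives $\lfloor n/2\rfloor|D|\le C\sqrt S\,(1+S/\sqrt n)$.
\end{proof}

For the next two lemmas, let $\mu_k=\mu_0P^k$ with $\Ren(\mu_0)\le K$. Put $\Lambda=K+\delta N+\log N$, and assume $N\ge16\Lambda^2$.

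\begin{lemma}\label{lem:second}
For $N/2\le k\le N$, we have $\Vert\mu_k(P^2-I)^2\Vert_1\le C\Lambda/N^2$.
\end{lemma}
\begin{proof}
Write $k=n_1+n_2$ with $n_1=\lfloor k/2\rfloor$, so that $N/8\le n_1,n_2\le N-2$. The signed measure $\zeta=\mu_{n_1+2}-\mu_{n_1}$ has total mass zero. By Lemma~\ref{lem:speed}, $\Vert\zeta\Vert_1\le\alpha:=C_2\sqrt\Lambda/N$ for a universal $C_2\ge1$. Define probability measures
\[
\nu^\pm=\frac{\zeta_\pm}{\alpha}+\left(1-\frac{\Vert\zeta\Vert_1}{2\alpha}\right)\pi,\qquad\text{so that}\qquad\zeta=\alpha(\nu^+-\nu^-).
\]
Since $\nu^\pm\le N(\mu_{n_1}+\mu_{n_1+2})+\pi$, we have $\Ren(\nu^\pm)\le C\Lambda$. Lemma~\ref{lem:speed} now gives $\Vert\nu^\pm P^{n_2}(P^2-I)\Vert_1\le C\sqrt\Lambda/N$. Finally, $\mu_k(P^2-I)^2=\zeta P^{n_2}(P^2-I)$.
\end{proof}

\begin{lemma}\label{lem:dec}
Write $H_k=\Ent(\mu_k)$, $n=N-1$ and $m=\lceil N/(16\Lambda^2)\rceil$. Then $n-2m\ge N/2$, and
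\[
H_n-H_{n+2}\le\frac{C\Lambda^{3/2}}{N},\qquad H_n-H_{n+2}\le\frac{H_{n-2m}-H_n}{m}+\frac CN .
\]
\end{lemma}
\begin{proof}
We have $N\ge16$ and $m\le N/(8\Lambda^2)$, so $n-2m\ge N/2$.

Let $f=d\mu_n/d\pi$, so that $\mu_n(f)\le e^{6\Lambda}$. Let $\phi$ be $\log f$ clipped to $[-7\Lambda,7\Lambda]$, and put $a_k=\mu_k(\phi)$. We have $\pi(e^\phi)\le1+e^{-7\Lambda}$, $\log f\le\phi+e^{-7\Lambda}f$, and $e^{-\Lambda}\le1/N$. With Donsker--Varadhan, these give
\begin{equation}\label{eq:lin}
H_k\ge a_k-1/N\quad\text{for all }k,\qquad H_n\le a_n+1/N .
\end{equation}
Put $b_k=a_k-a_{k+2}$. By \eqref{eq:lin}, $H_n-H_{n+2}\le b_n+2/N$. Lemma~\ref{lem:speed} gives $b_n\le7\Lambda\cdot C\sqrt\Lambda/N$, which proves the first bound.

Lemma~\ref{lem:second} gives $|b_k-b_{k+2}|\le C\Lambda^2/N^2$ for $N/2\le k\le N$. So for $1\le i\le m$,
\[
b_n\le b_{n-2i}+Cm\Lambda^2/N^2\le b_{n-2i}+C/N .
\]
Averaging over $i$ gives $b_n\le(a_{n-2m}-a_n)/m+C/N$. By \eqref{eq:lin}, $a_{n-2m}-a_n\le H_{n-2m}-H_n+2/N$. This proves the second bound.
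\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lmc}]
We use Lemma~\ref{lem:dec} and its notation, with $\delta=dh^2$. Lemma~\ref{lem:ep} applied to $\mu_n$ gives
\begin{equation}\label{eq:fi}
h\,\FI{\mu_N}{\pi}\le10(H_n-H_{n+2})+Cdh^2 .
\end{equation}
Since $dh^2\le\Lambda/N$, the first bound of Lemma~\ref{lem:dec} proves \eqref{eq:main1}.

Now assume $h(d+K)\Lambda^7\le1$, and let $k\le N$. Since $Nh^2\le\Lambda$, Lemma~\ref{lem:track} gives
\[
\KL{\rho_{kh}}{\mu_k}\le Ch(d+K)\Lambda\le C\Lambda^{-6}.
\]
Both laws have $\Ren\le6\Lambda$, so $|H_k-\Ent(\rho_{kh})|\le C\Lambda^{-2}$ by Lemma~\ref{lem:cont}. Theorem~\ref{thm:diff} with $s=(n-2m)h$ and $t=nh$ then yields
\[
\frac{H_{n-2m}-H_n}{m}\le\frac{4K^{3/2}}{m}\cdot\frac{2m}{N/2}+\frac{C}{m\Lambda^2}\le\frac{CK^{3/2}}{N}.
\]
The second bound of Lemma~\ref{lem:dec} and \eqref{eq:fi} prove \eqref{eq:main2}.
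\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
For a reversible kernel, $\frac{dJ}{dJ^*}(x,y)=\frac{d\nu}{d\pi}(x)\big/\frac{d(\nu Q)}{d\pi}(y)$. So $\sigma(\nu)=\Ent(\nu)-\Ent(\nu Q)$. By data processing, \eqref{eq:hyp} holds with $\delta=0$, and $H_{N-1}-H_N\le H_{N-1}-H_{N+1}$. Lemma~\ref{lem:dec} gives the first claim.

The ideal proximal sampler is a marginal of a two-block Gibbs sampler, so it is reversible. For step size $h<1/L$, adding the two parts of Lemma~1 of \citet{CW} gives
\[
h(1-Lh/2)\,\FI{\nu Q}{\pi}\le\Ent(\nu)-\Ent(\nu Q).
\]
Taking $\nu=\mu_0Q^{N-1}$ gives the second claim.
\end{proof}

\section{Discretization Bounds}\label{app:bounds}

Here $P$ is the kernel of \eqref{eq:lmc} and $h\le1/16$. Suppose $y=x-tg(x)+\sqrt{2t}\,\xi$ with $t\le1/16$. Then $(1-t)|y-x|\le t|g(y)|+\sqrt{2t}\,|\xi|$, and hence
\begin{equation}\label{eq:step}
|g(y)-g(x)|^2\le|y-x|^2\le3t^2|g(y)|^2+5t|\xi|^2 .
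\end{equation}

\begin{lemma}\label{lem:renyi}
For every $\nu$, we have $\Ren(\nu P)\le\Ren(\nu)+6dh^2$.
\end{lemma}
\begin{proof}
By approximation in $L^2(\pi)$ and Fatou's lemma, we may assume that $\nu$ has a continuous, compactly supported density. Let $X\sim\nu$, and let $\nu_t$ be the law of $Y_t=X-tg(X)+\sqrt{2t}\,\xi$ for $0<t\le h$. Put
\[
f=\nu_t/\pi,\qquad F(t)=\pi(f^2),\qquad G(t)=\pi(|\nabla f|^2).
\]
The law $\nu_t$ is a mixture of Gaussians with variance $2t\le1/8$ and bounded centers, while $1/\pi(y)\le\exp(|y|^2/2+\mathcal O(1+|y|))$. This justifies the differentiation and integration by parts below. The map $x\mapsto x-tg(x)$ is bi-Lipschitz with Jacobian between $(1-t)^d$ and $(1+t)^d$. So $\nu_t\to\nu$ uniformly as $t\downarrow0$, and $F(t)\to e^{\Ren(\nu)}$ by dominated convergence.

With $e(y)=\E[g(X)-g(Y_t)\mid Y_t=y]$, the Fokker--Planck equation reads $\partial_t\nu_t=\nabla\cdot(\nu_t(\nabla\log f+e))$. By Young's and Jensen's inequalities and \eqref{eq:step},
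\[
F'=-2G-2\pi(f\langle\nabla f,e\rangle)\le-G+\pi(f^2|e|^2)\le-G+\E\Big[f(Y_t)\big(3t^2|g(Y_t)|^2+5t|\xi|^2\big)\Big].
\]
We apply Lemma~\ref{lem:stein} twice. For the law $f^2\pi/F$, it gives $\E[f(Y_t)|g(Y_t)|^2]\le4G+2dF$. Next, condition on $X$, and take the standard Gaussian as the target and its tilt by $\xi\mapsto f(Y_t)$ as the law. After averaging over $X$, this gives
\[
\E[f(Y_t)|\xi|^2]\le2t\,\E\frac{|\nabla f(Y_t)|^2}{f(Y_t)}+2d\,\E f(Y_t)=2tG+2dF .
\]
Thus $F'\le(22t^2-1)G+(6t^2+10t)dF\le11tdF$. Integrate over $(0,h]$.
\end{proof}

\begin{lemma}\label{lem:ep}
If $\Ren(\nu)<\infty$, then
\[
h\,\FI{\nu P}{\pi}\le\tfrac52\sigma(\nu)+3dh^2,\qquad \sigma(\nu)\le4\big(\Ent(\nu)-\Ent(\nu P^2)\big)+214dh^2 .
\]
\end{lemma}
\begin{proof}
Let $(X,Y)\sim J$, $\nu'=\nu P$ and $\mathcal I=\FI{\nu'}{\pi}$. By Lemmas~\ref{lem:renyi} and~\ref{lem:subg}, the laws $\nu,\nu',\nu P^2$ have finite $\Ent$ and integrate $|g|^2$.

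\textbf{Step 1. The Fisher divergence.} Tweedie's formula gives
\[
2h\nabla\log\nu'(y)=\E[X-hg(X)-y\mid Y=y].
\]
In particular $\nu'(|\nabla\log\nu'|^2)\le d/(2h)$, so $\mathcal I<\infty$. With $e(y)=\E[g(X)-g(y)\mid Y=y]$, the formula can be rewritten as
\[
\E[X\mid Y=y]-(y-hg(y))=2h\left(\nabla\log\frac{\nu'}{\pi}(y)+\frac{e(y)}2\right).
\]
Now $\sigma(\nu)$ is the average over $y\sim\nu'$ of the $\mathsf{KL}$ divergence of $\Law(X\mid Y=y)$ relative to $\mathcal N(y-hg(y),2hI)$. By Donsker--Varadhan with a linear test function, this divergence is at least the squared distance between the means divided by $4h$. Using \eqref{eq:step} and Lemma~\ref{lem:stein},
\[
\sigma(\nu)\ge\frac h2\mathcal I-\frac h4\nu'(|e|^2)\ge\frac h2\mathcal I-\frac h4\big(3h^2(\mathcal I+2d)+5hd\big).
\]
For $h\le1/16$, this implies the first claim.

\textbf{Step 2. The failure of detailed balance.} Define the antisymmetric function
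\[
r(x,y)=\log\frac{\pi(x)P(x,y)}{\pi(y)P(y,x)}=V(y)-V(x)-\tfrac12\langle y-x,g(x)+g(y)\rangle+\tfrac h4\big(|g(y)|^2-|g(x)|^2\big),
\]
and let $\bar r(x)=\int r(x,y)P(x,dy)$. Since $|r(x,y)|\le C(|y-x|^2+|g(x)|^2)$, all terms below are finite. Expanding $\log(J/J^*)$ gives
\begin{equation}\label{eq:bal}
\sigma(\nu)=\Ent(\nu)-\Ent(\nu')+\nu(\bar r).
\end{equation}
Almost everywhere, $|\nabla_yr|\le|y-x|+\frac h2|g(y)|\le(1+\frac h2)|y-x|+\frac h2|g(x)|$. Substituting $y=x-hg(x)+\sqrt{2h}\,\xi$, we get
\[
|\nabla_\xi r|^2\le10h^2|\xi|^2+10h^3|g(x)|^2 .
\]
Let $\psi=100dh^2+50h^3|g|^2$. Then \eqref{eq:mp} gives
\[
\int e^{-2(r(x,y)-\bar r(x))}P(x,dy)\le(1-100h^2)^{-d/2}e^{50h^3|g(x)|^2}\le e^{\psi(x)} .
\]
Exchange $x$ and $y$ and use antisymmetry. This shows that $\int e^{2r(x,y)+2\bar r(y)-\psi(y)}\,dJ^*\le1$. By Donsker--Varadhan,
\begin{equation}\label{eq:dv}
2\nu(\bar r)+2\nu'(\bar r)\le\sigma(\nu)+\nu'(\psi).
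\end{equation}

\textbf{Step 3. Two consecutive steps.} Add \eqref{eq:bal} for $\nu$ and for $\nu'$. Using \eqref{eq:dv} and $\sigma(\nu')\ge0$, we obtain
\[
\sigma(\nu)\le2\big(\Ent(\nu)-\Ent(\nu P^2)\big)+\nu'(\psi).
\]
By Lemma~\ref{lem:stein} and Step 1, $\nu'(\psi)\le100dh^2+50h^3(\mathcal I+2d)\le\frac12\sigma(\nu)+107dh^2$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:track}
Under Assumption~\ref{ass}, $\KL{\rho_{kh}}{\mu_k}\le C(d+K)(h+kh^3)$ for every $k$.
\end{lemma}
\begin{proof}
Let $Z$ solve \eqref{eq:ld}, with filtration $(\mathcal F_t)$. Define the damped sum of local errors by
\[
D_0=0,\qquad D_{j+1}=(1-h)D_j+\int_{jh}^{(j+1)h}\big(g(Z_s)-g(Z_{jh})\big)\,ds .
\]

\textbf{Step 1. Showing that $\E|D_j|^2\le h^2(4K+2d)$.} First let $Z_0\sim\pi$. Put $t=jh$, and let $w(s)=(1-h)^{j-1-i}((i+1)h-s)$ for $s\in[ih,(i+1)h)$ and $i<j$. Then $\int_0^tw^2\le h^2/3$.

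For a continuous function $\psi$, let $A(\psi)=\int_0^tw(s)\,d\psi(Z_s)$, defined pathwise by integration by parts on each interval. Then $\langle\theta,D_j\rangle=A(\langle\theta,g\rangle)$. Suppose $\psi$ is smooth and $|\theta|$-Lipschitz. By It\^o's formula,
\[
M:=A(\psi)-\int_0^tw(s)\mathcal L\psi(Z_s)\,ds=\sqrt2\int_0^tw(s)\langle\nabla\psi(Z_s),dB_s\rangle ,
\]
so $\E e^{\pm M}\le e^{h^2|\theta|^2/3}$.

Let $\hat M$ be the same functional for the reversed path $Z_{t-s}$ and the reversed weight $w(t-s)$. The reversed path has the same law as $Z$, so $\hat M$ obeys the same bound. Reversal changes the sign of $A(\psi)$ and preserves the time integral. Hence $2A(\psi)=M-\hat M$, and Cauchy--Schwarz gives $\E e^{A(\psi)}\le e^{h^2|\theta|^2/3}$.

Mollifications of $\langle\theta,g\rangle$ are $|\theta|$-Lipschitz and converge uniformly, so this bound holds for $\langle\theta,D_j\rangle$. Thus Lemma~\ref{lem:subg} applies to $D_j/h$. The $\mathsf{KL}$ divergence between the path laws started from $\mu_0$ and from $\pi$ is $\Ent(\mu_0)\le K$, which gives the claim.

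\textbf{Step 2. An auxiliary chain.} Now let $Z_0\sim\mu_0$ and $Y_j=Z_{jh}+D_j$. Then
\[
Y_{j+1}=Y_j-hg(Y_j)+c_j+\sqrt2\,(B_{(j+1)h}-B_{jh}),\qquad c_j=h\big(g(Y_j)-g(Z_{jh})\big)-hD_j .
\]
The shift $c_j$ is $\mathcal F_{jh}$-measurable, and $|c_j|\le2h|D_j|$. For any random vector $U$, data processing, the chain rule and convexity give
\begin{equation}\label{eq:chain}
\KL{\Law(U)}{\mu_{j+1}}\le\KL{\Law(Y_j)}{\mu_j}+\E\,\KL{\Law(U\mid\mathcal F_{jh})}{P(Y_j,\cdot)} .
\end{equation}
For $U=Y_{j+1}$, the last term is $\E|c_j|^2/(4h)\le h\,\E|D_j|^2$. By induction, $\KL{\Law(Y_j)}{\mu_j}\le jh^3(4K+2d)$.

\textbf{Step 3. The final step.} Take $j=k-1$ and $U=Z_{kh}$ in \eqref{eq:chain}. The law $P(Y_j,\cdot)$ is reached after time $h$ by a diffusion started at $Z_{jh}$ with constant drift $D_j/h-g(Y_j)$. By Girsanov's theorem, the last term of \eqref{eq:chain} is at most
\[
\frac14\int_{jh}^{kh}\E\big(|Z_s-Z_{jh}|+(1+1/h)|D_j|\big)^2\,ds .
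\]
Lemma~\ref{lem:subg} gives $\E|g(Z_s)|^2\le4K+2d$, so $\E|Z_s-Z_{jh}|^2\le Ch(d+K)$. With Step 1, the integral is at most $Ch(d+K)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We construct one-dimensional instances. To place one in $\R^d$, take its product with standard Gaussian coordinates started at equilibrium. The coordinates evolve independently, and $\Ent$, $\Ren$ and $\mathsf{FI}$ are additive over products.

\subsection{Both Terms Are Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to give one instance for each term. Let $T=Nh$.

\textbf{Step 1. The term $dh$.} Let $\omega=\sqrt{8/h}$ and
\[
V'(x)=\frac{\sin\omega x}{2\omega}+\frac{\tanh\omega x}{100\,\omega},\qquad\mu_0=\pi .
\]
Then $|V''|\le1$, $|V'|\le1/\omega$, and $e^{-V}$ is integrable. Let $z_k=\E e^{i\omega X_k}$. Integration by parts gives $|z_0|\le\omega^{-2}\le h$. The Gaussian increment has characteristic function $e^{-8}$ at $\omega$, so $|z_{k+1}|\le e^{-8}(|z_k|+h)$. Hence $|z_N|\le2e^{-8}h=16e^{-8}/\omega^2$. The last Gaussian increment also gives $|\E\cos2\omega X_N|\le e^{-32}$.

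For $w(x)=\sin\omega x$, these bounds yield
\[
\mu_N(wV'-w')\ge\frac1\omega\left(\frac{1-e^{-32}}4-\frac1{100}-16e^{-8}\right)\ge\frac1{5\omega}.
\]
By Lemma~\ref{lem:stein}, $\FI{\mu_N}{\pi}\ge h/200$. The product of $d$ copies has $\Ren(\mu_0)=0$ and $\mathsf{FI}\ge dh/200$.

\textbf{Step 2. A ramp and a cliff, for $T\ge1$.} Let $s=\min\{(K/30)^{1/4},T^{1/6}\}\ge1$, and put
\[
a=\frac{s^2}{\sqrt T},\qquad b=\frac{s^3}{\sqrt T},\qquad x_1=aT-5\sqrt T,\qquad x_2=x_1+\sqrt T,\qquad x_3=x_1+20s\sqrt T .
\]
Let the drift $-V'$ be continuous, equal to $a$ on $(-\infty,x_1]$, linear on $[x_1,x_2]$, and equal to $b$ on $[x_2,x_3]$. Beyond $x_3$, let $V''=b^2/8$. Since $s^6\le T$, we have $-1\le V''\le b^2/8\le1$. Let $\mu_0$ be uniform on $[0,\sqrt T]$.

We first check the initialization. The potential decreases on $[0,\sqrt T]$, so $\mu_0/\pi\le e^{V(0)}/\sqrt T$. Also
\[
V(0)-\min V\le a^2T+b(x_3-x_1)+4\le25s^4 .
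\]
Splitting the line at $0$ and $x_3$,
\[
e^{V(0)}=\int e^{V(0)-V}\le\frac1a+e^{25s^4}\left(x_3+\frac8b\right)\le30s^2\sqrt T\,e^{25s^4}.
\]
Hence $\Ren(\mu_0)\le30s^4\le K$.

Now drive \eqref{eq:lmc} by the increments of a Brownian motion $B$, and let $W_k=X_0+akh+\sqrt2B_{kh}$. Then
\[
X_k-W_k=h\sum_{j<k}\big(-V'(X_j)-a\big).
\]
By Kolmogorov's inequality, $\sup_{t\le T}|\sqrt2B_t|\le4\sqrt T$ with probability at least $7/8$. We work on this event.

If $jh\le T-10\sqrt T/a$, then $W_j\le x_1$. By induction, $X_j=W_j$ for these $j$, and their terms in the sum vanish. The remaining steps have total length at most $10\sqrt T/a$, and $-V'\le b$ everywhere. So for all $k\le N$,
\[
X_k\le W_k+10s\sqrt T\le x_1+10\sqrt T+10s\sqrt T\le x_3 .
\]
It follows that every term in the sum is nonnegative. Thus $X_N\ge W_N\ge aT-4\sqrt T=x_2$, and so $V'(X_N)=-b$. By Lemma~\ref{lem:stein},
\[
\FI{\mu_N}{\pi}\ge\mu_N(V'^2)-2\mu_N(V'')\ge\frac78b^2-\frac14b^2=\frac58\min\left\{1,\frac{(K/30)^{3/2}}{T}\right\}.
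\]
For the diffusion, replace the sum by an integral; the argument is the same.

\textbf{Step 3. The case $T<1$.} If $h>1/2$, Step 1 already gives $\mathsf{FI}\ge c$. Otherwise take $\pi=\mathcal N(0,1)$ and $\mu_0=\mathcal N(1,1)$, so that $\Ren(\mu_0)=1$. Lemma~\ref{lem:stein} with $w\equiv1$ gives $\FI{\mu_N}{\pi}\ge(1-h)^{2N}\ge e^{-4}$. The same instance gives $\FI{\rho_T}{\pi}\ge e^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first claim, choose $h=\sqrt{K/(dN)}$, so that $\Lambda=2K+\log N$. Then \eqref{eq:main1} reads $\mathsf{FI}\le C\Lambda^{3/2}\sqrt{d/(KN)}$. For $\epsilon\le1$, a choice $N=\tilde{\mathcal O}(dK^2/\epsilon^2)$ makes this at most $\epsilon$, and also ensures $N\ge16\Lambda^2$ and $h\le1/16$.

Next let $\epsilon\le c(K+\log d)^{-12}$. Take $h=c_1\epsilon/d$ and $N=\lceil K^{3/2}/(dh^2)\rceil$. For a small universal $c_1\le1/16$, the right side of \eqref{eq:main2} is at most $\epsilon$. Since $K+\log d\le\epsilon^{-1/12}$, we have $\Lambda\le C\epsilon^{-1/8}$. Therefore
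\[
h(d+K)\Lambda^7\le C\epsilon^{1-1/12-7/8}=C\epsilon^{1/24},\qquad N\ge\epsilon^{-2}.
\]
Both hypotheses of Theorem~\ref{thm:lmc} hold once $c$ is small enough.

Conversely, suppose $(h,N)$ gives $\mathsf{FI}\le\epsilon$ on all instances, with $\epsilon$ below the constant of Theorem~\ref{thm:lower}. That theorem forces $K^{3/2}/(Nh)\le C\epsilon$ and $dh\le C\epsilon$. Multiplying the two gives $N\ge c\,dK^{3/2}/\epsilon^2$.
\end{proof}

\subsection{A $\mathsf{KL}$ Bound Is Not Sufficient}

\begin{proof}[Proof of Theorem~\ref{thm:klonly}]
Let $\ell=9(1+h)^N$. Let $V$ be even, with $V'(x)=-x$ on $[0,\ell]$ and $V'(x)=x-2\ell$ on $[\ell,\infty)$. Then $V(0)-\min V=\ell^2$, and
\[
e^{V(0)}=\int e^{V(0)-V}\le(4\ell+3)e^{\ell^2}\le e^{2\ell^2}.
\]
Let $\nu$ be uniform on $[6,7]$, so that $\Ent(\nu)\le V(0)\le2\ell^2$. Set $\mu_0=(1-p)\pi+p\nu$ with $p=36/\ell^2<1$. By convexity, $\Ent(\mu_0)\le72$.

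Consider a run with $X_0\sim\nu$. Define $W_0=X_0$ and $W_{k+1}=(1+h)W_k+\sqrt{2h}\,\xi_k$. The sequence $(1+h)^{-k}W_k-X_0$ is a martingale with variance at most $\sum_{j\ge1}2h(1+h)^{-2j}\le1$. By Kolmogorov's inequality, it stays in $[-2,2]$ with probability at least $3/4$. On this event,
\[
4(1+h)^k\le W_k\le9(1+h)^k\le\ell\qquad\text{for all }k\le N .
\]
So $X_k=W_k$ throughout, and $|V'(X_N)|\ge\ell/3$. By Lemma~\ref{lem:stein},
\[
\FI{\mu_N}{\pi}\ge\mu_N(V'^2)-2\ge p\cdot\frac34\cdot\frac{\ell^2}{9}-2=1 .\qedhere
\]
\end{proof}

\end{document}
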